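\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Limit cycles and chaos for iterated canonical barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The canonical barycenter $B(\mu)$ of Kim and Pass is again a probability measure, so $B$ can be iterated. It never increases variance and has no period greater than two. We ask whether every orbit approaches a cycle of length at most two. On the circle this happens in finitely many steps. On the round sphere $\Sp^n$, with $n\ge5$ odd, we find an orbit converging to a cycle of regular polygons whose length is the order of $2$ modulo $n+2$, up to sign. Every length $\ell\ge3$ occurs in this way, and length four occurs on $\Sp^3$. For suitable analytic metrics arbitrarily close to the round one on $\Sp^n$, $n\ge2$, and for some smooth metric on every closed manifold of dimension at least two, the map $B$ has positive topological entropy.
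\end{abstract}

\section{Introduction}

This paper studies what happens when the canonical barycenter of Kim and Pass \cite{KP} is taken over and over again.

Let $X$ be a closed connected Riemannian manifold with distance $d$ and normalized volume ${\bf m}$. Let $P(X)$ be the space of its probability measures, with the quadratic Wasserstein distance $W_2$. The set of barycenters, or Fr\'echet means, of $\mu\in P(X)$ is
\[
b(\mu)=\argmin_{y\in X}\int_X d^2(x,y)\,d\mu(x).
\]
It need not be a single point; indeed, Huckemann and Lytchak \cite{HL} show that uniqueness and nonuniqueness are both dense. Kim and Pass select a distinguished measure $B(\mu)$ on this set, namely the one closest to ${\bf m}$ in $W_2$. It is the image of ${\bf m}$ under the nearest point projection onto $b(\mu)$, which is defined almost everywhere \cite[Theorem 2.2 and Corollary 3.2]{KP}. In particular, if $b(\mu)$ is an orbit of a finite group of isometries, then $B(\mu)$ is the uniform measure on it.

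Kim and Pass prove that $B$ does not increase variance, and that every periodic point of $B$ has period one or two \cite[Corollaries 3.3 and 3.6]{KP}. These facts recall the theorem of Goles and Olivos \cite{GO}, by which every orbit of a symmetric threshold network ends in a cycle of length at most two. They suggest a question which does not seem to have been considered:
\begin{center}
\emph{Do the sequences $B^{2k}(\mu)$ and $B^{2k+1}(\mu)$ always converge?}
\end{center}
The bound on periods does not decide this. The map $B$ is discontinuous, so an orbit may approach a cycle which is not itself an orbit.

The iteration is an alternating minimization of $\iint d^2\,d\mu\,d\nu$. Schemes of this kind can fail to converge for specially built functions or sets; see Powell \cite{Po}, Bauschke and Noll \cite{BN}, and Bolte and Pauwels \cite{BP}. On a round sphere, however, only the initial measure can be chosen. There, the minima of potentials of many highly symmetric configurations are known (see Borodachov \cite{Bo}), and the orbits computed in \cite{KP} all end in a cycle of length at most two.

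Our main theorem (Theorem \ref{thm:round}) gives a negative answer on every round sphere of odd dimension $n\ge3$. For $n\geq5$ there is a uniform measure on $n+2$ points whose orbit converges, at a doubly exponential rate, to a cycle of regular polygons in mutually orthogonal great circles. The length of this cycle is the least $\ell\ge1$ such that
\[
2^\ell\equiv\pm1 \pmod{n+2}.
\]
Thus seven points on $\Sp^5$ give a cycle of length three, and every length $\ell\ge3$ occurs on some sphere. The mechanism is a resonance. The barycenters of a cyclically symmetric configuration concentrate in its weakest Fourier mode, and their own weakest mode is the highest harmonic of that one.

We then turn to other manifolds. On the circle every orbit becomes periodic after finitely many steps (Theorem \ref{thm:circle}). In every higher dimension, an arbitrarily small analytic perturbation of the round metric produces orbits that follow any prescribed sequence of two symbols (Theorem \ref{thm:chaos}). The map $B$ then has positive entropy, although its only periods are one and two, and the same happens for some metric on every closed manifold of dimension at least two (Corollary \ref{cor:all}).

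Section \ref{S:round} treats round spheres, and Section \ref{S:further} contains the remaining results.

\section{Iterated barycenters $B^k(\mu)$ on round spheres: limit cycles and their lengths}\label{S:round}

In this section we compute one step of $B$ for a family of symmetric measures, and then iterate.

\begin{definition}[Limit cycle]
The orbit of $\mu$ has a \emph{limit cycle of length $\ell$} if $W_2(B^k(\mu),\nu_k)\to0$ for a sequence $(\nu_k)$ in $P(X)$ of least period $\ell$.
\end{definition}

If $\ell\ge3$, the even and odd iterates cannot both converge.

Let $N=2M+1\ge5$ and $\zeta=e^{2\pi i/N}$. Let $J=\{1\}\cup J'$, where $J'\subset\{2,\dots,M\}$ is nonempty. On the unit sphere $X$ of $\C^J$, set
\[
(Rx)_m=\zeta^mx_m,\qquad \mu_x=\frac1N\sum_{l=0}^{N-1}\delta_{R^lx}.
\]
We have $d^2(x,y)=h(\re\sum x_m\bar y_m)$, where $h(t)=\arccos^2t$, and
\[
h'(t)=-\frac{2\arccos t}{\sqrt{1-t^2}}=-2\int_0^{\pi/2}\frac{d\alpha}{1+t\cos\alpha}.
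\]
Hence $h''\ge\frac12$ on $(-1,1)$ and, with $p=\pi/4$,
\begin{equation}\label{eq:H}
H(t):=\frac{h'(t)+\pi}{2}=t-pt^2+\frac23t^3-\frac{3p}4t^4+\frac8{15}t^5-\frac{5p}8t^6+\cdots.
\end{equation}
Put $E=\{m,\,N-m: m\in J'\}$. Solving recursively, we find a unique polynomial
\[
T(v)=v+\sum_{m\in E}t_mv^m
\]
such that $H(T(v))$ has no term $v^m$ with $m\in E$. We set $t_1=1$ and let $a$ be the coefficient of $v^{N-1}$ in $H(T(v))$. These numbers govern one step of $B$. The proof is an equivariant Lyapunov--Schmidt reduction, a standard method described in \cite{GSS}.

\begin{lemma}[One step]\label{lem:step}
Suppose that $a<0$. Let $x\in X$ have real nonzero coordinates, and let $\rho=\max_{m\in J'}|x_1/x_m|$ be sufficiently small. Then $B(\mu_x)=\mu_y$, where $y$ has real coordinates and
\[
y_m=\big(2^{1-m}t_m+O(\rho)\big)\frac{|x_1|^m}{x_m},\qquad m\in J.
\]
The threshold for $\rho$ and the implied constants depend only on $N$ and $J$.
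\end{lemma}

\begin{proof}
Put $\epsilon=|x_1|\le\rho$, $\kappa_m=x_1^2/x_m^2$ and $z_m=x_m\bar y_m$. Finding $b(\mu_x)$ amounts to minimizing
\[
\Psi(z)=\frac1N\sum_{l=0}^{N-1} h(s_l),\qquad s_l=\re\sum_{m\in J}\zeta^{ml}z_m,
\]
on the ellipsoid $|z_1|^2+\sum_{m\in J'}\kappa_m|z_m|^2=\epsilon^2$. The function $\Psi$ is invariant under $R$ and under conjugation. Its gradient in the variable $z_m$ is
\begin{equation}\label{eq:grad}
\nabla_m\Psi=2\frac{\partial\Psi}{\partial\bar z_m}=\frac2N\sum_l H(s_l)\zeta^{-ml}.
\end{equation}

\paragraph*{Step 1:}
We reduce to one angular variable. The numbers $s_l$ have mean zero and mean square $|z|^2/2$. Since $h''\ge\frac12$, on the ellipsoid we have
\begin{equation}\label{eq:lower}
\Psi(z)\ge\pi^2/4+|z|^2/8.
\end{equation}
Near the origin $\Psi$ is analytic and equals $\pi^2/4+|z|^2/2+O(|z|^3)$. Comparison with $(\epsilon,0,\dots,0)$ shows that every minimizer has $|z|<3\epsilon$. It can therefore be written as
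\[
z_m=\epsilon\xi_m\ \ (m\in J'),\qquad z_1=re^{i\phi},\qquad r=\epsilon\Big(1-\sum_{J'}\kappa_m|\xi_m|^2\Big)^{1/2},
\]
with $|\xi|\le3$. Note that $r=\epsilon(1+O(\rho^2))$.

As a function of $(\phi,\xi)$, the quantity $\epsilon^{-2}(\Psi-\pi^2/4)$ differs from $\frac12(1+|\xi|^2)$ by $O(\rho)$ in $C^2$. For each $\phi$ it thus has a unique minimizer in $\xi$, which is interior and smooth in $\phi$. Call the resulting point $z(\phi)$, and let $f(\phi)=\Psi(z(\phi))$. Stationarity in $\xi$ says that
\begin{equation}\label{eq:stat}
\nabla_m\Psi=\tau_mz_m\qquad(m\in J'),
\end{equation}
where $\tau_m=\kappa_mr^{-1}\partial_r\Psi=O(\rho^2)$ is real. It also gives $f'(\phi)=\partial_\phi\Psi(z(\phi))$. Here $\partial_r$ and $\partial_\phi$ act on the variable $z_1$ only.

\paragraph*{Step 2:}
Now regard $w=z_1$ and $\tau\in\R^{J'}$ as independent small variables. By the analytic implicit function theorem, \eqref{eq:stat} has a unique small solution $z_m=Z_m(w,\tau)$, given by a power series in $w,\bar w,\tau$. By uniqueness its coefficients are real, and $Z_m(\zeta w,\tau)=\zeta^mZ_m(w,\tau)$. So only monomials $w^\alpha\bar w^\beta$ with $\alpha-\beta\equiv m \pmod N$ occur. As $m<N-m$, this gives
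\begin{equation}\label{eq:Z}
Z_m(w,\tau)=c_m(\tau)w^m+O(|w|^{m+1}).
\end{equation}

The analytic function $\psi(w,\tau)=\Psi(w,Z)-\frac12\sum_{J'}\tau_m|Z_m|^2$ is invariant under $w\mapsto\zeta w$ and $w\mapsto\bar w$. Hence
\[
\psi(re^{i\phi},\tau)=\sum_{j\ge0}A_j(r^2,\tau)\,r^{jN}\cos jN\phi,
\]
with $A_j$ analytic and $|A_j|\le C^{j+1}$ near the origin. By \eqref{eq:stat}, the gradient of $\psi$ in $w$ is $\nabla_1\Psi(w,Z)$. Using $|\sin jN\phi|\le j|\sin N\phi|$, we obtain
\begin{equation}\label{eq:fprime}
f'(\phi)=-Nr^N\big(A_1(0,0)+O(\rho)\big)\sin N\phi .
\end{equation}

\paragraph*{Step 3:}
It remains to identify the coefficients. Set $\tau=0$ and $z_m=Z_m(w,0)$. Then $s_0$ is a power series in $w,\bar w$, and $s_l(w)=s_0(\zeta^lw)$. Substitute $(2v,0)$ for $(w,\bar w)$ in all these series. The series $s_0$ becomes $\tilde T(v)=v+\cdots$, where every further exponent is congruent modulo $N$ to an element of $E$. For $m\in J'$, the coefficient of $v^m$ is $2^{m-1}c_m(0)$.

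By \eqref{eq:grad}, $\nabla_m\Psi$ becomes twice the part of $H(\tilde T(v))$ with exponents congruent to $m$. Likewise $\overline{\nabla_m\Psi}$ becomes twice the part with exponents congruent to $-m$. Both vanish for $m\in J'$. Therefore $\tilde T=T+O(v^N)$ and $c_m(0)=2^{1-m}t_m$. Comparing coefficients of $v^{N-1}$ in $2\,\partial\psi/\partial w=\overline{\nabla_1\Psi}$, we get
\[
2^{N-1}NA_1(0,0)=2a<0 .
\]

By \eqref{eq:fprime}, $f'$ has the sign of $\sin N\phi$. The minimizers are thus the $N$ points $z(2\pi l/N)$, which form one orbit of $R$. The point $z(0)$ is real, and \eqref{eq:Z} gives its coordinates.
\end{proof}

When $J=\{1,\dots,M\}$, the polynomial $T$ is a truncation of the inverse series of $H$. We need to control all the coefficients of that series.

\begin{lemma}[Positivity of the harmonics]\label{lem:pos}
Write $H^{-1}(v)=\sum_{m\ge1}\gamma_mv^m$. Then $\gamma_1=1$ and $0<\gamma_{m+1}\le\frac4\pi\gamma_m$ for all $m\ge1$.
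\end{lemma}

\begin{proof}
We use the classical description of Stieltjes functions \cite[Corollary 7.4]{SSV}. If $G$ is holomorphic on $\C\setminus(-\infty,0]$, positive on $(0,\infty)$, and satisfies $\im G(u)\le0$ for $\im u>0$, then
\begin{equation}\label{eq:St}
G(u)=c+\int_{[0,\infty)}\frac{d\sigma(s)}{u+s}
\end{equation}
for a constant $c\ge0$ and a nonnegative measure $\sigma$.

On $\C\setminus(-\infty,-\pi^2]$ consider
\[
L(\omega)=\sum_{j\ge1}\log\Big(1+\frac{\omega}{j^2\pi^2}\Big),\qquad A(\omega)=2+\sum_{j\ge1}\frac{4\omega}{\omega+4j^2\pi^2}.
\]
For $0<\theta<\pi$ we have $L(-\theta^2)=\log(\sin\theta/\theta)$ and $A(-\theta^2)=\theta\cot(\theta/2)$. The imaginary part of every term in either sum has the sign of $\im\omega$. Moreover $L'=\sum(\omega+j^2\pi^2)^{-1}$ never vanishes, and $A>0$ on $(-\pi^2,\infty)$.

Let $\Sigma$ be the strip $\{|\im|<\pi\}$. We claim that $L:L^{-1}(\Sigma)\to\Sigma$ is proper. If $\omega\to-\pi^2$, then $\re L\to-\infty$. If $\omega$ tends to another point of the slit, the first term forces $\liminf|\im L|\ge\pi$. If $\omega\to\infty$ within $L^{-1}(\Sigma)$, the first three terms have imaginary part $\arg\omega+o(1)$. Then eventually $|\arg\omega|<\pi/2$, and so $\re L\to+\infty$. This proves the claim.

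The map is therefore a covering of the simply connected set $\Sigma$. It has a holomorphic inverse branch, which takes $\R$ to $(-\pi^2,\infty)$. The function $G(u)=A(L^{-1}(-\log u))$ consequently has the form \eqref{eq:St}.

If $u=\theta/\sin\theta$, then $G(u)=u(1+\cos\theta)$ and $H(\cos\theta)=\pi/2-u$. So, for small $v$,
\[
(\pi/2-v)\big(1+H^{-1}(v)\big)=G(\pi/2-v)=:\sum_{m\geq 0} G_mv^m .
\]
With $\gamma_0=1$, this reads $\frac\pi2\gamma_{m+1}=\gamma_m+G_{m+1}$ for $m\geq0$. For $m\ge1$ we have $G_m=\int(\pi/2+s)^{-m-1}d\sigma\ge0$. Hence all $\gamma_m$ are positive, and $G_{m+1}\le\frac2\pi G_m\le\gamma_m$ for $m\ge1$. The upper bound follows.
\end{proof}

\begin{theorem}[Limit cycles on round spheres]\label{thm:round}
Let $n\ge5$ be odd, let $N=n+2$, and let $\ell$ be the least positive integer with $2^\ell\equiv\pm1\pmod N$. There is a uniform measure $\mu$ on $N$ points of the round sphere $\Sp^n$ whose orbit has a limit cycle $(\nu_k)$ of length $\ell$. The $\nu_k$ are the uniform measures on regular $N$-gons in $\ell$ mutually orthogonal great circles, and
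\[
W_2(B^{k+1}(\mu),\nu_{k+1})\le C\,2^{-2^k}.
\]
In particular, each length $\ell\ge3$ occurs on $\Sp^{2^\ell-1}$. On the round sphere $\Sp^3$ there is a uniform measure on seven points whose orbit has a limit cycle of length four.
\end{theorem}

\begin{proof}
We denote the coordinate vectors by $e_j$.

\paragraph*{Step 1:}
Let $n\ge5$ and $J=\{1,\dots,M\}$, so that $X=\Sp^n$ and $M\ge3$. Then $E=\{2,\dots,N-2\}$ and $T=\sum_{m=1}^{N-2}\gamma_mv^m$. Hence $a=-\gamma_{N-1}<0$, and Lemma \ref{lem:step} applies. By Lemma \ref{lem:pos}, the numbers $c_m=2^{1-m}\gamma_m$ satisfy $0<c_{m+1}\le\frac2\pi c_m$.

Index the coordinates by all nonzero residues modulo $N$, with $x_{-i}=\bar x_i$ and $e_{-i}=e_i$. For a unit $j$ modulo $N$, the isometry $(P_jx)_m=x_{mj}$ satisfies $P_jR=R^jP_j$, so it carries $\mu_x$ to $\mu_{P_jx}$. We may thus use Lemma \ref{lem:step} with $j$ in the role of $1$. If $x$ has positive coordinates and $\rho=\rho_j(x):=\max_{i\not\equiv\pm j}x_j/x_i$ is small, then $B(\mu_x)=\mu_y$ with
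\begin{equation}\label{eq:y}
y_{mj}=(c_m+O(\rho))\,\frac{x_j^m}{x_{mj}}>0,\qquad 1\le m\le M.
\end{equation}

\paragraph*{Step 2:}
Since $2M\equiv-1$, the residue $Mj$ is again a unit. For $1\le m<M$ and small $\rho$,
\[
\frac{y_{Mj}}{y_{mj}}=\Big(\frac{c_M}{c_m}+O(\rho)\Big)\,x_j^{M-m-1}\,x_{mj}\,\frac{x_j}{x_{Mj}}\le\frac34\rho ,
\]
because $c_M/c_m\le2/\pi<3/4$. Also $y_{mj}\le C\rho\,x_j^{m-1}$ for $2\le m\le M$. So there is $\rho_0\in(0,\frac12)$ such that $\rho_j(x)\le\rho_0$ implies
\[
\rho_{Mj}(y)\le\rho_0,\qquad y_{Mj}\le x_j^2,\qquad d(y,e_j)\le Cx_j .
\]

Start from any $x$ with positive coordinates and $\rho_1(x)\le\rho_0$. By induction $B^k(\mu_x)=\mu_{x^{(k)}}$, where
\[
x^{(k)}_{M^k}\le2^{-2^k},\qquad d(x^{(k+1)},e_{M^k})\le C\,2^{-2^k}.
\]
Take $\nu_{k+1}=\mu_{e_{M^k}}$. Up to sign, $M$ is the inverse of $2$ modulo $N$, so this sequence has least period $\ell$. If $N=2^\ell+1$, the least exponent is indeed $\ell$, since $1<2^k<N-1$ for $0<k<\ell$.

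\paragraph*{Step 3:}
For $\Sp^3$ take $N=7$ and $J=\{1,2\}$. From \eqref{eq:H} we compute
\[
T=v+pv^2+\Big(p^2-\frac8{15}\Big)v^5,\qquad a=p\Big(\frac{373}{120}-\frac{35}6p^2\Big),
\]
and $a<0$ because $p^2>3/5$. This covers the case where $|x_1/x_2|$ is small.

When $|x_2/x_1|$ is small, we use the isometry $(x_1,x_2)\mapsto(x_2,\bar x_1)$. It conjugates the generator $R^4$ to the rotation belonging to $J=\{1,3\}$. For that set,
\[
T=v-\frac23v^3-\frac{7p}{12}v^4,\qquad a=p\Big(-\frac49-\frac76+2-\frac58\Big)=-\frac{17p}{72}<0 .
\]

Lemma \ref{lem:step} now gives the following, up to a factor $1+O(\rho)$ in each coordinate:
\[
y=\Big(\frac{|x_1|}{x_1},\ \frac{p\,x_1^2}{2x_2}\Big)\ \text{ if } |x_1|\ll|x_2|,\qquad
y=\Big(-\frac{|x_2|^3}{6x_1},\ \frac{|x_2|}{x_2}\Big)\ \text{ if } |x_2|\ll|x_1|.
\]
Start with $0<x_1\ll x_2$. The two cases alternate, and the small coordinate tends to zero. The second coordinate stays positive, while the first changes sign at every other step. The limit cycle is $\mu_{e_2},\mu_{e_1},\mu_{e_2},\mu_{-e_1}$. It has length four, because a regular heptagon is not centrally symmetric.
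\end{proof}

\begin{remark}[Nature of the cycles]
Along these orbits each barycenter set is a single orbit of $R$. The theorem therefore holds for every isometry-equivariant rule that selects a probability measure on $b(\mu)$.

None of the limiting polygons is a periodic point of $B$. By the estimate behind \eqref{eq:lower}, $b(\mu_{e_j})$ is the whole great sphere $\{y_j=0\}$. All later iterates of $\mu_{e_j}$ are thus invariant under rotations of the $j$th coordinate. The orbits in the theorem resemble the symmetric heteroclinic cycles of Guckenheimer and Holmes \cite{GH}.
\end{remark}

\section{Further properties of $B^k(\mu)$}\label{S:further}

We begin with dimension one, where the iteration can be solved exactly. The role of antipodal mass for means on the circle is well known; see Hotz and Huckemann \cite{HH}. A \emph{gap} of a closed set is a component of its complement. We count a point and an antipodal pair as regular polygons.

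\begin{theorem}[Finite termination on the circle]\label{thm:circle}
Let $X=\R/2\pi\mathbb Z$. If $b(\mu)\ne X$, then $b(B(\mu))$ consists of the antipodes of the midpoints of the longest gaps of $b(\mu)$. Every orbit reaches either ${\bf m}$ or the uniform measure on a regular polygon in finitely many steps, and from then on has period at most two.
\end{theorem}

\begin{proof}
Let $K=b(\mu)$ have gaps $(\alpha_i,\beta_i)$. Projecting ${\bf m}$ onto $K$ gives
\[
2\pi B(\mu)=1_K\,dy+\sum_i\frac{\beta_i-\alpha_i}2(\delta_{\alpha_i}+\delta_{\beta_i}).
\]
As distributions, $\partial_y^2d^2(x,y+\pi)=2-4\pi\delta_x$. Therefore
\[
\int_X d^2(x,y+\pi)\,dB(\mu)(x)=\text{const}-\sum_i(y-\alpha_i)(\beta_i-y)1_{(\alpha_i,\beta_i)}(y),
\]
since both sides have second derivative $2-4\pi B(\mu)$. This proves the first assertion, and shows that ${\bf m}$ is fixed.

If $K\neq X$, it has only finitely many longest gaps, so the next barycenter set is finite. After that, the number of points drops at each step unless all gaps are equal. A regular $N$-gon is sent to its rotation by $\pi+\pi/N$, so it returns after two steps.
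\end{proof}

Now let $n\ge2$. Give $\Sp^n\subset\R^{n+1}$ a metric invariant under $x\mapsto-x$, and put $\beta_x=\frac12(\delta_x+\delta_{-x})$. By the triangle inequality, $b(\beta_x)$ is the set of midpoints of the minimizing geodesics from $x$ to $-x$. These geodesics come in antipodal pairs. If there is only one pair, with midpoints $\pm y$, then $B(\beta_x)=\beta_y$. We will prescribe this midpoint map to first order near finitely many points.

Let $\mathcal C$ be a finite family of great circles in $\Sp^2=\Sp^n\cap\R^3$. For each $C\in\mathcal C$, fix a unit normal $\nu_C\in\R^3$ and a positive definite symmetric form $\Gamma_C$ on the plane of $C$. For orthogonal points $v,v'\in C$ and $\xi=sv'+q\nu_C\in T_v\Sp^2$, define
\begin{equation}\label{eq:QL}
Q_C(\xi)=\frac{q^2}{\Gamma_C(v,v)},\qquad L\xi=-sv+\frac{\Gamma_C(v,v')}{\Gamma_C(v,v)}\,q\,\nu_C\in T_{v'}\Sp^2 .
\end{equation}
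We call $Q_C(\xi)$ the \emph{cost} of $C$ at $\xi$. The next lemma says that, for a suitable metric, a point near $v$ moves a quarter turn along the cheapest circle.

\begin{lemma}[Prescribed midpoint maps]\label{lem:mid}
Let $V\subset\bigcup\mathcal C$ be finite and let $\delta>0$. Every $C^\infty$ neighbourhood of the round metric $g_0$ on $\Sp^n$ contains an analytic, antipodally invariant metric with the following properties.

For $v\in V$ and $C\in\mathcal C$ through $v$, there is a quadratic form $\tilde Q_C$ on $T_v\Sp^2$ with $\|\tilde Q_C-Q_C\|<\delta$. For $v'\in C$ orthogonal to $v$, there is a smooth map $Y$ from a neighbourhood of $v$ in $\Sp^2$ to $\Sp^2$, with $Y(v)=v'$ and $\|dY_v-L\|<\delta$. If $K\subset T_v\Sp^2$ is a closed cone, and $\tilde Q_C<\tilde Q_{C'}$ on $K\setminus\{0\}$ for every other $C'\in\mathcal C$ through $v$, then
\[
B(\beta_x)=\beta_{Y(x)}\quad\text{for $x=\exp_v\xi$ with $\xi\in K\setminus\{0\}$ sufficiently small.}
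\]
\end{lemma}

\begin{proof}
We take $g=(1+\epsilon\Phi)^2g_0$, where
\[
\Phi(x)=\frac12P(x_1,x_2,x_3)\prod_{C\in\mathcal C}\langle\nu_C,x\rangle^2+\sum_{i\ge4}x_i^2
\]
and $P$ is an even polynomial that is positive on the closed unit ball. Then $\Phi\ge0$, and its zero set in $\Sp^n$ is $\bigcup\mathcal C$.

\paragraph*{Step 1:}
We choose $P$. On $C$ put $W_C=P\prod_{C'\ne C}\langle\nu_{C'},\cdot\rangle^2$, and let
\[
A_C=\frac12\int_CW_C(z)\,zz^T\,dz.
\]
We can make $A_C$ arbitrarily close to $\Gamma_C^{-1}$ for all $C$ at once. Indeed, $\Gamma_C^{-1}$ is approximated by a positive combination of $z_1z_1^T$ and $z_2z_2^T$, where $z_1,z_2\in C$ lie on no other circle. Take an even sum of narrow bumps of suitable heights at all the points $\pm z_i$, add a small positive constant, and approximate uniformly by an even polynomial.

\paragraph*{Step 2:}
Let $v\in V$. Since $g\ge g_0$, with equality exactly on $\bigcup\mathcal C$, the minimizing geodesics from $v$ to $-v$ are the halves of the circles of $\mathcal C$ through $v$. Consider one of them, $\gamma(\theta)=v\cos\theta+v'\sin\theta$. Its index form on the field $u(\theta)\nu_C$ is
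\[
\mathcal I(u)=\int_0^\pi\big(u'^2-u^2+\epsilon W_C(\gamma)u^2\big)\,d\theta .
\]
In the directions $e_i$, $i\ge4$, the same formula holds with $2$ in place of $W_C$, and there are no cross terms. By Wirtinger's inequality the index form is positive definite on normal fields vanishing at the ends. So the endpoints of $\gamma$ are not conjugate.

For $x$ near $v$ there is thus a unique geodesic $\gamma_x$ near $\gamma$ from $x$ to $-x$, and it depends smoothly on $x$. If $x\in\Sp^2$, uniqueness and the reflection fixing $\R^3$ show that $\gamma_x\subset\Sp^2$. Let $Y(x)$ be its midpoint and $l_C(x)$ its length. By compactness, for $x$ near $v$ every minimizing geodesic from $x$ to $-x$ arises in this way. Each circle through $v$ contributes one antipodal pair of candidates.

Let $u$ be the minimizer of $\mathcal I$ subject to $u(0)=1$ and $u(\pi)=-1$. Moving $x$ in the direction $\xi=sv'+q\nu_C$ produces the Jacobi field $s\gamma'+qu\,\nu_C$. The boundary terms in the first and second variation of length cancel, because the antipodal isometry takes $\gamma'(0)$ to $\gamma'(\pi)$. Hence
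\[
dY_v\,\xi=-sv+u(\pi/2)\,q\,\nu_C,\qquad l_C(\exp_v\xi)=\pi+\tfrac12\mathcal I(u)q^2+O(|\xi|^3).
\]
Set $\tilde Q_C(\xi)=\epsilon^{-1}\mathcal I(u)q^2$. For small $\xi\in K\setminus\{0\}$ we then have $l_C<l_{C'}$ for all other $C'$ through $v$, so $B(\beta_x)=\beta_{Y(x)}$.

\paragraph*{Step 3:}
Finally, let $\epsilon\to0$ with $P$ fixed. Write $u=\cos\theta+c\sin\theta+u_1$, where $u_1$ vanishes at the ends and is orthogonal to $\sin\theta$. Then
\[
\int_0^\pi(u'^2-u^2)=\int_0^\pi(u_1'^2-u_1^2)\ge\frac34\int_0^\pi u_1'^2 .
\]
Comparison with the functions $\cos\theta+c'\sin\theta$ gives
\[
\epsilon^{-1}\mathcal I(u)\le\min_{c'}\,(v+c'v')^TA_C(v+c'v').
\]
So $u_1\to0$ uniformly and $c$ stays bounded. It follows that $\epsilon^{-1}\mathcal I(u)$ tends to this minimum, and that $u(\pi/2)$ tends to the minimizing $c'$. When $A_C=\Gamma_C^{-1}$, these limits are $1/\Gamma_C(v,v)$ and $\Gamma_C(v,v')/\Gamma_C(v,v)$. They depend continuously on $A_C$, so it suffices to choose first $P$ and then $\epsilon$.
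\end{proof}

We now apply the lemma to two loops through a common point, and use the crossing argument familiar from Smale's horseshoe.

\begin{theorem}[Arbitrary itineraries]\label{thm:chaos}
Let $n\ge2$. There are points $v_j^i\in\Sp^n$, for $i\in\{1,2\}$ and $0\le j\le4$, which are distinct up to sign except that $v_0^1=v_0^2$, with the following property. Every $C^\infty$ neighbourhood of the round metric contains an analytic, antipodally invariant metric such that, for every sequence $i_0,i_1,\ldots\in\{1,2\}$ and every $r>0$, some $x\in\Sp^n$ satisfies
\[
W_2\big(B^{5k+j}(\beta_x),\beta_{v_j^{i_k}}\big)\le r\,2^{-k}\qquad(k\ge0,\ 0\le j\le4).
\]
Every measure in this orbit has the form $\beta_y$.
\end{theorem}

\begin{proof}
We first build a linear model and then perturb it.

\paragraph*{Step 1:}
Let $v_0^1,\dots,v_4^1$ be the normalizations of
\[
(0,0,1),\quad(1,0,0),\quad(0,1,1),\quad(1,-1,1),\quad(1,1,0),
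\]
and put $v=v_5^1=v_0^1$. Consecutive points are orthogonal. The great circles $C_j^1$ through $v_{j-1}^1$ and $v_j^1$, for $1\le j\le5$, have normal directions
\[
(0,1,0),\quad(0,-1,1),\quad(2,1,-1),\quad(-1,1,2),\quad(1,-1,0).
\]
So each vertex lies on exactly two of them, $C_1^1$ and $C_2^1$ meet at angle $\pi/4$, and none of them is the equator $v^\perp$.

Obtain $v_j^2$ and $C_j^2$ by rotating about $v$. For all but finitely many angles the ten circles are distinct, $v$ lies on exactly four of them, and each other vertex lies on exactly two. Fix such an angle, and let $\mathcal C$ and $V$ consist of these circles and vertices.

\paragraph*{Step 2:}
On the plane of $C_j^i$, in the basis $v_{j-1}^i,v_j^i$, take
\[
\Gamma_{C^i_j}=\frac1{w_j}\begin{pmatrix}1&\lambda_j^i\\ \lambda_j^i&2(\lambda_j^i)^2\end{pmatrix},\qquad\lambda^i_j\ne0 .
\]
The map $L_j^i:T_{v_{j-1}^i}\Sp^2\to T_{v_j^i}\Sp^2$ of \eqref{eq:QL} keeps the component tangent to $C_j^i$ and multiplies the normal component $q$ by $\lambda_j^i$. The cost of $C_j^i$ at $\xi\in T_{v^i_{j-1}}\Sp^2$ is $w_jq^2$, and its cost at $L_j^i\xi$ is half of that. For a small $\eta>0$, set
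\[
(w_1,\dots,w_5)=(1,\eta,\eta^{-4},\eta^{-3},\eta^{-2}),\qquad\lambda_2^i=\eta^3,\qquad\lambda_3^i=\lambda_4^i=\lambda_5^i=1 .
\]
Thus $L_3^i,L_4^i,L_5^i$ are isometries independent of $\eta$.

Choose unit vectors $\xi^1,\xi^2\in T_v\Sp^2$ such that:
\begin{enumerate}
\item[(a)] $C_1^i$ is strictly cheaper than $C_1^{3-i}$ at $\xi^i$;
\item[(b)] $\xi^i$ is tangent to no circle of $\mathcal C$, and is not normal to $C_1^i$;
\item[(c)] for all $i,i'$, the successive preimages of $\xi^{i'}$ under $L_5^i,L_4^i,L_3^i$ are tangent to no circle of $\mathcal C$.
\end{enumerate}
Condition (a) holds for directions nearly tangent to $C_1^i$, and the other two exclude only finitely many directions. Since $C^i_1$ and $C^i_2$ meet at angle $\pi/4$, condition (b) lets us choose $\lambda_1^i\ne0$ so that $L_1^i\xi^i$ is normal to $C_2^i$.

Write $[\xi]$ for the class of $\xi$ in the projective line of $T_v\Sp^2$. Choose a small closed arc $I^i$ around $[\xi^i]$ on which (a)--(c) persist and on which $L_1^i\xi$ is not tangent to $C_2^i$. Choose also a closed arc $J^i\subset\operatorname{int}I^i$ with $[\xi^i]$ in its interior. None of these choices depends on $\eta$.

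\paragraph*{Step 3:}
Let $\Lambda^i=L_5^i\cdots L_1^i$ and $U^{ii'}=(\Lambda^i)^{-1}(I^{i'})$. By (c), the fixed arc $(L_5^iL_4^iL_3^i)^{-1}(I^{i'})$ avoids the tangent direction of $C_2^i$. The map $(L_2^i)^{-1}$ multiplies normal components by $\eta^{-3}$. Therefore $U^{ii'}$ shrinks to $[\xi^i]$ as $\eta\to0$, and it lies in $\operatorname{int}J^i$ for small $\eta$.

Take a unit vector $\xi_0$ with $[\xi_0]\in U^{ii'}$, and let $\xi_j=L_j^i\xi_{j-1}$. The component of $\xi_1$ normal to $C_2^i$ has order $1$, so that of $\xi_2$ has order $\eta^3$. By (c), we get $|\xi_2|=\dots=|\xi_5|\asymp\eta^3$ and
\[
Q_{C_j^i}(\xi_{j-1})=2Q_{C_j^i}(\xi_j)\asymp\eta^{j-1},\qquad1\le j\le5,
\]
uniformly in $\xi_0$.

For small $\eta$ and $1\le j\le4$, the circle $C_{j+1}^i$ is thus strictly cheaper at $\xi_j$ than its only competitor, $C_j^i$. At $\xi_0$ the circle $C_1^i$ is strictly the cheapest, by (a) and because $C_5^1$ and $C_5^2$ have cost of order $\eta^{-2}$. Fix $\eta$ so that all this holds and $|\xi_5|\le\frac14$.

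\paragraph*{Step 4:}
Apply Lemma \ref{lem:mid} with $\delta$ small. Let $Y_j^i$ be the map corresponding to $L_j^i$, and put $F^i=Y_5^i\circ\dots\circ Y_1^i$. Identify a neighbourhood of $v$ in $\Sp^2$ with a neighbourhood of $0$ in $T_v\Sp^2$.

The inequalities of Step 3 are strict on compact sets of directions, so they survive small perturbations. Hence there is $r_0>0$ such that, whenever $0<|\xi|\le r_0$ and $[\xi]\in U^{ii'}$,
\[
B^j(\beta_\xi)=\beta_{Y_j^i\circ\cdots\circ Y_1^i(\xi)}\quad(1\le j\le5),\qquad 0<|F^i(\xi)|\le\tfrac12|\xi| .
\]
By taking first $\delta$ and then $r_0$ small, we can also make $[F^i(\xi)]$ uniformly as close to $[\Lambda^i\xi]$ as we wish.

Say that a path in $\{0<|\xi|\le r_0\}$ \emph{crosses} an arc if its direction stays in that arc and runs from one endpoint to the other. A path crossing $J^i$ has a subpath crossing $U^{ii'}$. The direction of the image of this subpath under $F^i$ stays near $I^{i'}$, and runs from near one endpoint of $I^{i'}$ to near the other. So the image has a subpath crossing $J^{i'}$.

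Start from an arbitrarily small path crossing $J^{i_0}$, and repeat this argument with $(i,i')=(i_k,i_{k+1})$. We obtain nested compact parameter intervals. A point of their intersection gives an orbit with the prescribed itinerary, whose distance from $v$ is at least halved every five steps. The maps $Y_j^i$ are Lipschitz near the vertices, which gives the bound at intermediate times.
\end{proof}

Since $B$ is discontinuous, we define its topological entropy by separated sets. It is $\sup_{\delta>0}\limsup_k\frac1k\log s(k,\delta)$, where $s(k,\delta)$ is the largest number of orbit segments of length $k$ any two of which are at $W_2$ distance at least $\delta$ at some time.

\begin{corollary}[Positive entropy]\label{cor:all}
For the metrics of Theorem \ref{thm:chaos}, the entropy of $B$ is at least $\frac15\log2$. There are limit cycles of every length divisible by five. There are also orbits whose averages $\frac1k\sum_{l<k}B^l(\mu)$ do not converge, and which therefore have no limit cycle. Every closed connected manifold of dimension $n\ge2$ carries a smooth metric with these properties.
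\end{corollary}

\begin{proof}
For small $r$, the $2^k$ words of length $k$ give uniformly separated orbit segments of length $5k$. An itinerary of least period $\ell$ gives a limit cycle of length $5\ell$. An itinerary in which the symbol $1$ has no limiting frequency gives divergent averages.

For the last assertion, let $X$ be the given manifold and start from a metric on $\Sp^n$ constructed above. Choose $z\notin\bigcup\mathcal C$ with $d(z,u)\ne d(z,-u)$ for all $u\in V$; this excludes only a null set. Then $d(u,z)+d(z,-u)>\pi$ for all $u\in V$.

Let $D$ be the ball of radius $\delta$ about $z$. Replace $D$ and $-D$, symmetrically, by collars leading into cylinders of radius $\delta$ and length $2\pi\delta$. Cap one cylinder with $X$ minus a ball, and the other with a ball. For the caps, use fixed metrics with cylindrical ends, lengthen one end until their volumes agree, and scale by $\delta$. The result is a smooth metric on $X$. The two inserted pieces have equal volume and diameter $O(\delta)$, and distances between points outside them change by $O(\delta)$.

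Let $\delta$ be small and let $x$ be near $V$. In both metrics the minimizing geodesics from $x$ to $-x$ avoid the modified regions, so $b(\beta_x)$ is unchanged. Suppose that it equals $\{y,-y\}$ with $y$ near $V$. We check that the two weights are still equal.

A minimizing geodesic between points outside the pieces never reaches a cap, since it is shorter to go around the cylinder. The antipodal map therefore still preserves distances and volume outside the pieces. By the choice of $z$, one piece lies entirely nearer to $y$ and the other entirely nearer to $-y$. So $y$ and $-y$ receive equal mass, and $B(\beta_x)=\beta_y$. For small $r$, the orbits of Theorem \ref{thm:chaos} are thus orbits on $X$.
\end{proof}

\begin{remark}[Curve shortening, and the remaining case]
On the measures $\beta_x$ used above, $B$ moves a point of $\R P^n$ to the midpoint of its shortest noncontractible loop. This is a version of Birkhoff's curve shortening process with a single vertex. Theorem \ref{thm:chaos} shows that it can wander forever among ten closed geodesics of an analytic surface. In contrast, an immortal curve shortening flow of closed curves on a closed orientable analytic surface converges to a single geodesic \cite{HSS}.

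Our arguments leave open whether the even and odd iterates always converge on a round sphere of even dimension. If they do, then by Theorem \ref{thm:chaos} this property is destroyed by arbitrarily small analytic changes of the metric.
\end{remark}

\end{document}
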